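# Robust pseudo-posteriors in high dimensions and the order of the loss

Claude

*Autonomous unpublished manuscript*

**Abstract** The density power divergence posterior is additive in the observations, while posteriors based on disparities are not. Between them lie the pseudo-posteriors whose loss is a $U$-statistic of order $k$. We ask how large $k$ must be for the robustness of such a posterior to be free of the dimension $d$. We work in the normal mean model with a fixed proportion of contamination. Robustness is measured by the largest distance at which the limiting posterior odds can fail to favour the true mean. For every loss of polynomial growth, whatever its scale, this distance is at least a constant times $d^{1/4}(k+\log d)^{-3/4}$. A dimension-free bound therefore needs $k\gtrsim d^{1/3}$. If the growth has bounded degree and the size of the loss is at most polynomial in $d$ relative to the required rate of evidence, the best distance for $k\le d$ is $(d/k)^{1/4}$ up to logarithmic factors. The order needed is then between $d/\log d$ and $d$, up to constants.

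**Keywords** Pseudo-posterior · Robustness · Generalized Bayes · $U$-statistic · High dimension · Contamination

## 1 Introduction

A Bayesian analysis can be protected against outliers by replacing the log-likelihood with a robust loss. Hooker and Vidyashankar (2014) used a disparity between the model and a density estimate. Ghosh and Basu (2016), hereafter GB, objected that a disparity is not a sum over the observations and that density estimation is troublesome in high dimensions. They proposed the additive $R^{(\alpha)}$-posterior, based on the density power divergence of Basu et al. (1998). Additivity is also central to the general updating theory of Bissiri et al. (2016) and to the M-posteriors of Marusic et al. (2025). The kernel Stein discrepancy posterior of Matsubara et al. (2022) relaxes it slightly, by summing over pairs of observations.

This raises the question of how much additivity must be given up to obtain robustness in high dimensions. The dimension itself is not an obstacle. A normal mean can be estimated under $\epsilon$-contamination with error of order $\sqrt{d/n}+\epsilon$ (Chen et al. 2018), and non-additive posteriors with strong robustness guarantees exist (Baraud and Birgé 2020). One might hope that a well designed sum over pairs, triples or $\log d$ observations would be equally free of the dimension.

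In this paper we show that this is impossible when the loss is required to order parameter values correctly, as it must if it is to be used with an arbitrary prior. Fix $\epsilon$, and consider any loss of polynomial growth in the normal mean model that sums over $k$ observations at a time. Some contamination then makes the loss rate the true mean no better than a value at distance of order at least
$$d^{1/4}(k+\log d)^{-3/4}.$$
We assume no convexity, smoothness or equivariance, and no bound on the scale of the loss. Under a polynomial bound on the scale we obtain the optimal distance, $(d/k)^{1/4}$ for $k\le d$, up to logarithms. Each term of a dimension-free loss of this kind must then involve nearly $d$ observations.

Dimension-dependent bias is known for convex and related M-estimators (Prasad et al. 2019; Mathieu 2022). It has also been discussed for minimum kernel discrepancy estimators (Chérief-Abdellatif and Alquier 2022). Those results concern particular losses of order one.

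Closer to our problem is the work of Canonne et al. (2023) on robust testing of a normal mean. There, for fixed $\epsilon$, about $d/t^4$ observations are needed to detect a mean of norm $t$, and our upper bound adapts their subset-sum condition. A testing lower bound does not settle our question, for two reasons. First, a posterior averages its loss over all $k$-subsets of a large sample, so it eventually exploits any advantage, however small. Second, it compares two parameter values and so may use the direction between them.

Our contaminations match moments approximately along a hidden direction, an idea taken from Diakonikolas et al. (2017). The main new step converts approximate matching into an exact impossibility, by showing that additional outliers make any nontrivial loss reveal its own scale. This step is in the spirit of the polynomial method for threshold degree (see Bun and Thaler 2022).

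Section 2 defines the posteriors and our measure of robustness. Section 3 treats losses of arbitrary scale, and Sect. 4 gives the optimal rate for losses of moderate scale. Section 5 contains concluding remarks. The lower bounds are proved in the appendix.

## 2 Pseudo-posteriors of order $k$

Let $P_\theta=N(\theta,I_d)$ with $\theta\in\mathbb R^d$ and $d\ge2$. Fix $\epsilon\in(0,1/2)$. The letters $c$ and $C$, with or without subscripts, denote positive constants that depend only on $\epsilon$. Let
$$\mathcal N(\theta)=\{(1-\epsilon)P_\theta+\epsilon Q\},$$
where $Q$ ranges over the distributions with finite moments of all orders. This restriction on $Q$ only strengthens the lower bounds, and the upper bound will hold without it.

A *loss of order $k$* is a Borel function $\ell(\theta;x_1,\dots,x_k)$ that is symmetric in the $x_i$ and satisfies
$$|\ell(\theta;x_1,\dots,x_k)|\le S\,\bigl(1+|\theta|+\max_i|x_i|\bigr)^p \tag{1}$$
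for some finite $S>0$ and $p\ge0$. The loss, $S$ and $p$ may all depend on $d$, $k$ and $\epsilon$. Given a prior $\pi$ and data $X_1,\dots,X_n$, the pseudo-posterior is
$$\Pi_n(\mathrm d\theta)\propto e^{-nU_n(\theta)}\pi(\mathrm d\theta),\qquad U_n(\theta)=\binom nk^{-1}\sum_{i_1<\dots<i_k}\ell(\theta;X_{i_1},\dots,X_{i_k}). \tag{2}$$
Any learning rate is absorbed in $\ell$. For i.i.d. data from $P\in\mathcal N(\theta_0)$, the statistic $U_n(\theta)$ converges almost surely to
$$L(\theta,P)=\int\ell(\theta;x_1,\dots,x_k)\,\mathrm dP^{\otimes k}.$$
The corresponding $V$-statistic has the same limit.

The ordinary posterior and the $R^{(\alpha)}$-posterior have order one. So does the maximum mean discrepancy posterior (Chérief-Abdellatif and Alquier 2020) with a bounded kernel, after a term free of $\theta$ is dropped. The kernel Stein discrepancy posterior has order two, provided its kernel and the required derivatives grow polynomially. A product of losses of orders $k_1$ and $k_2$ has order $k_1+k_2$.

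The log posterior odds of $\theta_0$ against $\theta_1$ grow at the rate $L(\theta_1,P)-L(\theta_0,P)$ per observation. For $\gamma\ge0$ we define the *radius of confusion*
$$b_\gamma(\ell)=\sup\bigl\{|\theta_1-\theta_0|:\ L(\theta_1,P)\le L(\theta_0,P)+\gamma\ \text{ for some }P\in\mathcal N(\theta_0)\bigr\}. \tag{3}$$
Beyond this radius, evidence for the truth accumulates at a rate greater than $\gamma$, whatever the contamination.

The radius $b_0$ also has a meaning for credible sets. Following GB, regard the posterior as the functional $e^{-nL(\theta,P)}\pi(\theta)$. If the prior is flat and $L(\theta_1,P)\le L(\theta_0,P)$, then every highest posterior density region that covers $\theta_0$ also covers $\theta_1$.

The neighbourhoods $\mathcal N(\theta_0)$ and $\mathcal N(\theta_1)$ intersect when the total variation distance between $P_{\theta_0}$ and $P_{\theta_1}$ is at most $\epsilon/(1-\epsilon)$. Hence every loss satisfies
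$$b_\gamma(\ell)\ge b_0(\ell)\ge 2\Phi^{-1}\Bigl(\frac1{2(1-\epsilon)}\Bigr)>0. \tag{4}$$
On the other hand, suppose that $L(\theta,P)$ in (3) is replaced by the total variation distance between $P$ and $P_\theta$. The triangle inequality then gives $b_0\le2\Phi^{-1}(1/2+\epsilon)$. Thus a disparity can have a radius that is free of $d$.

## 3 Robustness properties: losses of arbitrary scale

We call $\ell$ *trivial* if it is Lebesgue almost everywhere equal to a function of $x_1,\dots,x_k$ alone. A trivial loss has $b_0(\ell)=\infty$.

**Theorem 1** *For all $d\ge2$ and $k\ge1$, every loss of order $k$ satisfies*
$$b_0(\ell)\ \ge\ c\,\frac{d^{1/4}}{(k+\log d)^{3/4}}, \tag{5}$$
*where $c$ does not depend on $S$ or $p$. If $d\ge C(k+\log d)^3$ and $\ell$ is not trivial, then there are $\theta_0,\theta_1$ at least this far apart, and $P\in\mathcal N(\theta_0)$, such that $L(\theta_1,P)<L(\theta_0,P)$.*

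In the situation of the last sentence, a prior that gives equal mass to $\theta_0$ and $\theta_1$ produces a posterior converging almost surely to the point mass at the wrong value. No choice of kernel, weight function, tuning constant or learning rate in the examples of Sect. 2 prevents this.

The proof has two parts. In the first, we choose a random pair $(\theta,\theta')$ and place outliers near the line through them. A sample of size $k$ then looks the same from both points, up to an error that is exponentially small in $k+\log d$. This alone proves nothing, because the loss might have an even smaller advantage relative to its size.

In the second part we add up to $k$ atoms, placed where the loss depends most strongly on the parameter. The difference $L(\theta',P)-L(\theta,P)$ is a polynomial of degree $k$ in their weights. By extrapolation, it cannot always be much smaller than the scale of the loss. But if the loss orders distant points correctly, this difference is nonnegative for distant pairs, and by the first part its mean is very small. The two conclusions are incompatible.

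## 4 Robustness properties: losses of moderate scale

For a bounded loss ($p=0$), replacing one observation changes the log posterior density by at most $4kS$. The ratio $S/\gamma$ therefore compares the possible effect of one observation with the evidence that an observation supplies. When this ratio is not extremely large, the lower bound improves.

**Theorem 2** *Let $\ell$ be a loss of order $k$ satisfying* (1), *let $\gamma>0$, and put*
$$H=\log(2+S/\gamma)+(p+1)\log\{(p+2)d\}.$$
*Then*
$$b_\gamma(\ell)\ \ge\ c\Bigl(\frac d{kH+H^3}\Bigr)^{1/4}.$$

*Remark 1* Theorem 2 has a finite sample consequence. Let $p=0$. Suppose that, for all $|\theta_1-\theta_0|>b$ and all $P\in\mathcal N(\theta_0)$, the log odds $n\{U_n(\theta_1)-U_n(\theta_0)\}$ are at least one with probability at least $1-1/(2+4nS)$. The log odds are never below $-2nS$, so their mean is at least $1/2$. Hence $b\ge b_{1/(4n)}(\ell)$, and the theorem applies with $H$ of order $\log\{d(2+nS)\}$.

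The next theorem shows that the dependence on $d/k$ is the right one. Write
$$\delta=(1-2\epsilon)/8,\qquad \rho=\bigl(1+\sqrt{d/k}\bigr)^{1/2}.$$

**Theorem 3** *For every $d$ and $k$ there is a loss of order $k$, with values in $[0,S]$ for $S=\delta/k$, such that*
$$b_\gamma(\ell)\le C\rho\qquad\text{for }\gamma=5\delta S.$$
*Moreover, for every proper prior, every $n\ge k$ and i.i.d. data from $(1-\epsilon)P_{\theta_0}+\epsilon Q$ with $Q$ arbitrary,*
$$E\,\Pi_n\bigl(|\theta-\theta_0|>C\rho\bigr)\le\frac{\exp(-5\delta^2n/k)}{\pi(|\theta-\theta_0|\le\rho)}. \tag{6}$$

*Proof* Let $q=\lceil(3-2\epsilon)k/4\rceil$. Suppose first that $k=1$ or $k\ge k_0(\epsilon)$. For a suitable $k_0$, a sample of size $k$ then contains at least $q$ uncontaminated points with probability at least $1-\epsilon$.

Write the uncontaminated points as $\theta_0+\xi_i$. Let $\xi_J=\sum_{i\in J}\xi_i$ and $u=\theta_0-\theta$. We use the normal tail bound and the inequality
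$$\Pr\bigl(|\chi_d^2-d|>2\sqrt{dx}+2x\bigr)\le2e^{-x}$$
of Laurent and Massart (2000). Take $x=k\log2+\log(4/\delta)$ and apply a union bound over subsets. For each fixed $\theta$, with probability at least $1-\delta$, every set $J$ of uncontaminated points satisfies
$$\Bigl|\,|\xi_J+|J|u|^2-|J|d-|J|^2|u|^2\Bigr|\le C_3k^2(\rho^2+2|u|). \tag{7}$$

Call a set of indices *$\theta$-regular* if each of its subsets $J$ satisfies
$$\Bigl|\sum_{i\in J}(x_i-\theta)\Bigr|^2-|J|d\le(3C_3+1)k^2\rho^2 .$$
Let $\chi(\theta;x_1,\dots,x_k)$ be zero if there is a $\theta$-regular set of size $q$, and one otherwise.

If $|u|\le\rho$, then (7) makes the uncontaminated points regular. Hence $E\chi\le\epsilon+\delta$.

Now let $|u|>C\rho$ with $C$ large. Any set of size $q$ meets a set of $q$ uncontaminated points in at least $2q-k\ge4\delta k$ indices. By (7), this intersection violates regularity. Hence $E\chi\ge1-\epsilon-\delta$. The two bounds differ by $6\delta$.

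For $1<k<k_0$, let $\chi$ be the average over its $k$ arguments of the function constructed for $k=1$. This changes only $C$. In all cases take $\ell=S\chi$, which proves the first assertion.

For the second, let $B$ be the ball of radius $\rho$ about $\theta_0$. Let $\theta'\in B$ and $|\theta-\theta_0|>C\rho$. Then $\{U_n(\theta)-U_n(\theta')\}/S$ is a $U$-statistic with kernel in $[-1,1]$ and mean at least $6\delta$. Hoeffding's (1963) exponential moment bound for $U$-statistics gives
$$Ee^{-n\{U_n(\theta)-U_n(\theta')\}}\le\exp\Bigl(-6\delta nS+\frac{(nS)^2}{2\lfloor n/k\rfloor}\Bigr)\le e^{-5\delta nS}.$$
By Jensen's inequality, the reciprocal of the normalizing constant in (2) is at most $\pi(B)^{-2}\int_Be^{nU_n}\mathrm d\pi$. Integrating over $\theta$ and $\theta'$ gives (6). □

The three theorems combine as follows.

**Corollary 1** *Fix $\epsilon$ and let $d\to\infty$.*

(a) *If $k=d^{o(1)}$, the infimum of $b_0(\ell)$ over all losses of order $k$ is $d^{1/4+o(1)}$.*

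(b) *If $b_0(\ell)$ stays bounded, then $k$ is at least a constant multiple of $d^{1/3}$.*

(c) *Let $k=d^{\beta+o(1)}$ with $0\le\beta\le1$. Consider the pairs $(\ell,\gamma)$ with $p\le p_0$ and $S/\gamma\le R_d$, where $p_0$ is fixed, $R_d\ge1/(5\delta)$ and $\log R_d\le d^{o(1)}$. The infimum of $b_\gamma(\ell)$ over these pairs is $d^{(1-\beta)/4+o(1)}$.*

(d) *If $R_d$ in* (c) *is at most polynomial in $d$, a bounded radius requires $k$ to be at least a constant multiple of $d/\log d$. It is attained with $k=d$.*

## 5 Concluding remarks

The additivity that motivated GB has a cost in high dimensions, and small departures from additivity do not remove it. With the criterion (3), every order $k=d^{o(1)}$ leaves a radius of $d^{1/4-o(1)}$. For losses of moderate scale, the radius decreases only as the fourth root of the order.

The results have three limitations. First, for losses of unrestricted scale we place the necessary order only between $d^{1/3}$ and $d$, and we do not know the exact exponent. Second, (3) concerns posterior odds, and hence performance over all priors. We do not claim the same lower bound for the posterior mean or mode under one fixed prior. Third, the theorems do not cover a loss that is tuned on the data, or one obtained by integrating out a nuisance parameter shared by all observations. Such a loss need not have finite order, and these constructions remain possible routes to dimension-free robustness.

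## Appendix: Proofs of Theorems 1 and 2

### A.1 A nearly symmetric contamination

For a measure $A$ on $\mathbb R$, let $A^*$ be its image under $s\mapsto2-s$.

**Lemma 1** *There are constants $c_1\le1/8$, $C_1$ and $m_0\ge5$ with the following property. For each $m\ge m_0$ there is a probability measure $A$ with $A(\{0\})\ge1-\epsilon/2$ such that:*

(i) *for $0\le u\le1/(4m)$, the integral of $e^{us^2}$ under $A$ and under $A^*$ is at most $e^{C_1u}$;*

(ii) *if $f$ is analytic on $|\mathrm{Im}\,s|<m$ and $|f(s)|\le\exp\{(\mathrm{Re}\,s)^2/(4m)\}$ there, then $|\int f\,\mathrm d(A-A^*)|\le e^{-c_1m}$.*

*Proof* Fix an even real Schwartz function $K_0$ whose Fourier transform takes values in $[0,1]$ and equals one on $[-1,1]$. For $\lambda\in(0,1]$, put
$$K(s)=\lambda K_0(\lambda s)e^{-s^2/m}.$$
Let $\nu=\nu_+-\nu_-$ be the signed measure with density $K(s)-K(s-2)$. Then $\nu_-^*=\nu_+$, and
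$$\nu_-(\mathbb R)\le\|K'\|_1\le\lambda\|K_0'\|_1+\|K_0\|_1/\sqrt m\le\epsilon/2$$
for a suitable $\lambda=\lambda(\epsilon)$ and all large $m$. Define $A=(\delta_0+\nu_-)/(1+\nu_-(\mathbb R))$, where $\delta_x$ denotes a point mass. Then
$$A-A^*=\frac{\delta_0-\delta_2-\nu}{1+\nu_-(\mathbb R)}.$$

Part (i) follows from $e^{us^2}\le1+us^2e^{s^2/(4m)}$. Indeed, the integral of $s^2e^{s^2/(4m)}$ under $|\nu|$ is bounded uniformly in $m$.

For (ii), let $s_0\in\{0,2\}$ and $F(s)=f(s_0+s)e^{-s^2/m}$. Then
$$|F(x+\mathrm i\tau)|\le\exp\{2/m-x^2/(2m)+\tau^2/m\}.$$
Shifting the contour to $\tau=\pm\lambda m/2$ gives
$$|\widehat F(\omega)|\le C\sqrt m\exp(\lambda^2m/4-\lambda m|\omega|/2).$$
Consequently
$$\Bigl|f(s_0)-\int f(s)K(s-s_0)\,\mathrm ds\Bigr|\le\frac1{2\pi}\int_{|\omega|>\lambda}|\widehat F(\omega)|\,\mathrm d\omega\le Ce^{-\lambda^2m/4}.$$
Take $c_1=\lambda^2/8$ and enlarge $m_0$. □

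Fix $c_0\le1/80$ such that $40(1+C_1)c_0\le c_1/2$. In what follows, $m$ and $t$ satisfy
$$m\ge m_0,\qquad t\ge1,\qquad t^4(km+m^3)\le c_0d. \tag{8}$$
Put $a^2=t^2/d$ and $\kappa=t^4m^2/d$. Then $k+1\le d$, $m\le d$, and
$$a^2(k+1)\le\tfrac1{32},\qquad a^2m^2\le\tfrac1{80},\qquad \frac{25}d\le\kappa\le\frac1{80m},\qquad 20(1+C_1)\kappa(k+1)\le\frac{c_1m}2. \tag{9}$$

For a $q\times q$ matrix $\Lambda$, we write $N(z,\Lambda)$ for the normal law on $(\mathbb R^d)^q$ with mean $z$ and covariance $\Lambda\otimes I_d$. We write $\varphi_\Lambda$ for the density of $N(0,\Lambda)$. The symbol $\mathbf 1$ denotes a vector of ones.

Let $0\le r\le k$ and $z\in(\mathbb R^d)^{r+1}$. Take independent random vectors
$$Z=(Z_0,\dots,Z_r)\sim N\bigl(z,\tfrac12I-a^2\mathbf 1\mathbf 1^\top\bigr),\qquad W\sim N(0,a^2I_d).$$
Define two parameter values, $r$ atoms and a random distribution by
$$\theta=-Z_0-W,\qquad\theta'=-Z_0+W,\qquad x_i=Z_i-Z_0,\qquad P=\int P_{\theta+sW}\,A(\mathrm ds). \tag{10}$$
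Then $P\ge(1-\epsilon/2)P_\theta$, and $P$ has moments of all orders. The Chernoff bound for $\chi^2_d$ shows that the event $\mathcal E=\{|\theta'-\theta|<t\}$ satisfies
$$\Pr(\mathcal E)=\Pr(\chi_d^2<d/4)\le e^{-d/4}. \tag{11}$$

Let $j\le k-r$. Draw $X_i=\theta+s_iW+\xi_i$ from $P$ for $i\le j$, with independent labels $s_i\sim A$ and standard normal $\xi_i$. The origin, the atoms and the draws, as seen from $\theta$, form the vector
$$V^+=(-\theta,\,x_1-\theta,\dots,X_j-\theta)=(Z_0+W,\dots,Z_r+W,\ s_1W+\xi_1,\dots,s_jW+\xi_j).$$
As seen from $\theta'$, they form the vector $V^-$ obtained by subtracting $2W$ from every component.

Given the labels, $V^+\sim N(z^\circ,\Sigma(s))$. Here $z^\circ=(z,0,\dots,0)$ and
$$\Sigma(s)=D+a^2(hh^\top-ee^\top),\qquad h=(\mathbf 1,s_1,\dots,s_j),\qquad e=(\mathbf 1,0,\dots,0),$$
where $D$ is diagonal with $r+1$ entries $1/2$ followed by $j$ entries $1$. Replacing $W$ by $-W$ shows that $V^-$ has the same description with labels drawn from $A^*$.

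If the labels are independent, each with law $A$ or $A^*$, then Lemma 1(i) and (9) give
$$Ee^{20\kappa|h|^2}\le e^{c_1m/2}. \tag{12}$$

We next allow one label $s_i$ to have an imaginary part $\tau$ with $|\tau|<m$, and call such an $s$ *admissible*. Real label vectors are included. From now on $h$ is formed from the real parts of the labels. Write $\Sigma(s)=\Sigma_1+\mathrm i\Sigma_2$. With $f_i$ the coordinate vector of that label,
$$\Sigma_1=D+a^2(hh^\top-ee^\top-\tau^2f_if_i^\top),\qquad \Sigma_2=a^2\tau(hf_i^\top+f_ih^\top).$$
Put $\widetilde\Sigma(s)=\Sigma_1+\Sigma_2\Sigma_1^{-1}\Sigma_2$.

**Lemma 2** *For admissible $s$ we have $\Sigma_1\succeq I/4$, and $\varphi_{\Sigma(s)}(v)$ extends analytically in the complex label. With $\zeta=\min(a^2,4a^4|h|^2)$,*
$$|\varphi_{\Sigma(s)}|\le e^{16\kappa|h|^2}\varphi_{\widetilde\Sigma(s)},\qquad \tfrac12I-\zeta ee^\top\preceq\widetilde\Sigma(s)\preceq2|h|^2I. \tag{13}$$

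*Proof* Split a vector as $(u,w)$ according to the two blocks of $D$. By (9), the quadratic form of $\Sigma_1-I/2$ is at least
$$\tfrac14|w|^2+a^2\bigl\{(\mathbf 1^\top u+\mathrm{Re}\,s^\top w)^2-(\mathbf 1^\top u)^2\bigr\}.$$
This is at least $-a^2(\mathbf 1^\top u)^2$. It is also at least
$$\tfrac14|w|^2-2a^2|\mathbf 1^\top u||h||w|\ \ge\ -4a^4|h|^2(\mathbf 1^\top u)^2.$$
The lower bounds on $\Sigma_1$ and $\widetilde\Sigma$ follow. Since the Frobenius norm satisfies $\|\Sigma_2\|_F\le2a^2m|h|$, we also get
$$\|\widetilde\Sigma\|\le1+a^2|h|^2+16a^4m^2|h|^2\le2|h|^2.$$

The normal density formula is analytic on the convex set of complex symmetric matrices with positive definite real part. Let $\lambda_l$ be the eigenvalues of $\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}$. Diagonalizing $\Sigma_1$ and $\Sigma_2$ simultaneously gives
$$|\varphi_{\Sigma(s)}|=\prod_l(1+\lambda_l^2)^{d/4}\,\varphi_{\widetilde\Sigma(s)}.$$
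Finally, $\sum_l\lambda_l^2\le64a^4m^2|h|^2$ and $da^4m^2=\kappa$. □

**Lemma 3** *Suppose that a measurable function $g$ satisfies*
$$\int|g(z^\circ+v)|\,\varphi_{\widetilde\Sigma(s)}(v)\,\mathrm dv\le Me^{2\kappa|h|^2}$$
*for every admissible $s$. Then*
$$|Eg(V^+)-Eg(V^-)|\le kMe^{-c_1m/2}.$$

*Proof* Change the laws of the labels from $A$ to $A^*$ one at a time. The $i$th change contributes $\int f\,\mathrm d(A-A^*)$. Here $f(s_i)$ is the integral of $g(z^\circ+v)\varphi_{\Sigma(s)}(v)$ over $v$ and the other labels.

By (13) and the hypothesis, the inner integral of the absolute value is at most $Me^{18\kappa|h|^2}$. By (12), the full integral therefore converges absolutely, with a bound that is locally uniform in $s_i$. So $f$ is analytic on $|\mathrm{Im}\,s_i|<m$, and
$$|f(s_i)|\le Me^{c_1m/2}\exp\{(\mathrm{Re}\,s_i)^2/(4m)\}.$$
Apply Lemma 1(ii) and sum over $i\le j$. □

### A.2 Proof of Theorem 2

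Take $m=C_2H$, with $C_2$ large, and $t=\{c_0d/(km+m^3)\}^{1/4}$. If $t<1$, the result follows from (4). Otherwise (8) holds. Suppose that $b_\gamma(\ell)<t$.

Use (10) with $r=0$, $z=0$ and $j=k$, and let
$$g(v)=\ell(-v_0;\,v_1-v_0,\dots,v_k-v_0).$$
Then $|g(v)|\le S(1+3|v|)^p$. We combine the normal moment bound in dimension $(k+1)d\le d^2$, the upper bound in (13), and the inequality $|h|^p\le(pd)^{p/2}e^{|h|^2/d}$. This gives
$$\Bigl(\int g^2\varphi_{\widetilde\Sigma(s)}\Bigr)^{1/2}\le Me^{\kappa|h|^2},\qquad M=S\{(p+2)d\}^{Cp}.$$

Put $\Delta=L(\theta',P)-L(\theta,P)$, which is the conditional mean of $g(V^-)-g(V^+)$ given $(Z,W)$. Lemma 3 gives $E\Delta\le kMe^{-c_1m/2}$, and (12) gives $(E\Delta^2)^{1/2}\le2Me^{c_1m/2}$.

Outside $\mathcal E$ we have $\Delta>\gamma$. By (11) and the Cauchy–Schwarz inequality,
$$\gamma/2\le kMe^{-c_1m/2}+2Me^{c_1m/2-d/8}\le(k+2)Me^{-c_1m/2}.$$
Since $\log\{2(k+2)M/\gamma\}\le CH$, this is false for large $C_2$. □

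### A.3 Proof of Theorem 1

Take $m=C_2(k+\log d)$, with $C_2$ large, and $t=\{c_0d/(2m^3)\}^{1/4}$. If $t<1$, then (5) follows from (4). Otherwise (8) holds, and $m^2\ge8(k+1)$. The condition $t\ge1$ is the dimension condition in the theorem. It suffices to show that $\ell$ is trivial under the assumption
$$L(\theta_1,G)\ge L(\theta_0,G)\quad\text{whenever }G\in\mathcal N(\theta_0)\text{ and }|\theta_1-\theta_0|\ge t. \tag{14}$$

*Step 1: the scale of the loss.* A *pattern* is a surjection $\iota:\{1,\dots,k\}\to\{1,\dots,r\}$ with $1\le r\le k$. It records ties among the arguments of $\ell$. For $v\in(\mathbb R^d)^{r+1}$, put
$$F_\iota(v)=\ell(-v_0;\,v_{\iota(1)}-v_0,\dots,v_{\iota(k)}-v_0).$$
Adding a common vector to all components of $v$ changes the parameter and leaves the data fixed.

Let $\Gamma_z=N(z,I/2)$. A vector $V\sim\Gamma_z$ splits into the average $\bar V$ of its components and an independent centred part $V^\perp$. Let $\widetilde V$ be obtained from $V$ by resampling $\bar V$ independently. With $\|z\|=\max_i|z_i|$ and $\eta=d^{-2}$, define
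$$O_\iota(z)=E|F_\iota(V)-F_\iota(\widetilde V)|,\qquad \Omega=\max_\iota\sup_ze^{-\eta\|z\|}O_\iota(z).$$
By (1), $\Omega$ is finite. If $\Omega=0$, the identity pattern shows that $\ell$ is trivial.

Suppose therefore that $\Omega>0$. Choose $\iota$ and $z$ such that
$$O_\iota(z)\ge\Omega_z/2,\qquad\text{where }\ \Omega_z=\Omega e^{\eta\|z\|}. \tag{15}$$
We use the construction (10) with this $z$ and the corresponding $r$.

*Step 2: the pair $(\theta,\theta')$ sees this scale.* The vectors with components $Z_i+W$ and $Z_i-W$ both have law $\Gamma_z$, and they share their centred part. Their averages are independent of the centred part and have correlation
$$\cos\alpha=1-4a^2(r+1).$$
Thus $4/\sqrt d\le\alpha<\pi/2$.

We use the rotation argument of Kindler et al. (2018). Two orthogonal unit vectors in $\mathbb R^3$ can be joined by $\lceil\pi/(2\alpha)\rceil\le\sqrt d$ steps on the sphere, each of angle exactly $\alpha$. Use the vectors of this chain as coefficients of three independent centred normal vectors. The result is a chain of averages in which consecutive terms have correlation $\cos\alpha$ and the two ends are independent. Write $x_\iota=(x_{\iota(1)},\dots,x_{\iota(k)})$. The triangle inequality gives
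$$O_\iota(z)\le\sqrt d\;E|\ell(\theta';x_\iota)-\ell(\theta;x_\iota)|. \tag{16}$$

*Step 3: extrapolation.* For nonrandom weights $w_i\ge0$ with $\sum_iw_i\le\epsilon/2$, let
$$P_w=\Bigl(1-\sum_iw_i\Bigr)P+\sum_{i=1}^rw_i\delta_{x_i}\in\mathcal N(\theta),\qquad \Delta(w)=L(\theta',P_w)-L(\theta,P_w).$$
Write $T(R)=L(\theta',R)-L(\theta,R)$. For nonempty $J\subset\{1,\dots,k\}$, let $R_J=|J|^{-1}\sum_{l\in J}\delta_{x_{\iota(l)}}$. The polarization identity reads
$$\ell(\theta';x_\iota)-\ell(\theta;x_\iota)=\frac1{k!}\sum_J(-1)^{k-|J|}|J|^k\,T(R_J).$$
The absolute values of its coefficients sum to at most $(2e)^k$.

The map $u\mapsto T((1-u)P+uR_J)$ is a polynomial of degree at most $k$. We recover its value at $u=1$ by Lagrange interpolation from the nodes $l\epsilon/(2k)$, $0\le l\le k$. The absolute values of the interpolation coefficients sum to at most
$$\sum_{l=0}^k\frac{(2k/\epsilon)^k}{l!\,(k-l)!}\le(4e/\epsilon)^k.$$
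Together with (15) and (16), this gives
$$\Omega_z/2\le\sqrt d\,(8e^2/\epsilon)^k\sup_wE|\Delta(w)|. \tag{17}$$
By (14), $\Delta(w)\ge0$ outside $\mathcal E$. Therefore
$$E|\Delta(w)|\le E\Delta(w)+2E\bigl[|\Delta(w)|\mathbb 1_{\mathcal E}\bigr]. \tag{18}$$

*Step 4: centring the loss.* Each of $k$ draws from $P_w$ is either one of the atoms or a fresh draw from $P$. Condition on these choices, which are independent of $(Z,W)$, and discard the unused atoms. We are then in the setting of Sect. A.1, with $r'$ atoms and $j$ fresh draws, where $r'+j\le k$. The mean vector satisfies $\|z^\circ\|\le\|z\|$. The two losses are $F(V^+)$ and $F(V^-)$, where $F=F_{\iota'}$ for some pattern $\iota'$.

Let $\bar F(V^\perp)$ be the conditional mean of $F(V)$ given $V^\perp$ under $\Gamma_{z^\circ}$, and put $g=F-\bar F$. The vectors $V^+$ and $V^-$ have the same centred part. Hence
$$F(V^-)-F(V^+)=g(V^-)-g(V^+).$$
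We claim that, for every $y$,
$$\int|g|\,\mathrm d\Gamma_{z^\circ+y}\le C\sqrt k\,(1+\|y\|)\,e^{2\eta\|y\|}\,\Omega_z. \tag{19}$$

To see this, remove the average $\bar y$ from all components of $y$ in $\lceil\sqrt{2(k+1)}\,|\bar y|\rceil$ equal steps. This gives a chain of laws $\Gamma_{z^\circ+y_l}$ with $\|y_l\|\le2\|y\|$, all with the same law of $V^\perp$. Let $\bar F_l(V^\perp)$ be the conditional mean of $F$ under the $l$th law. The last of these is $\bar F$. Under the $l$th law,
$$E|F-\bar F_l|\le O_{\iota'}(z^\circ+y_l)\le e^{2\eta\|y\|}\Omega_z .$$

Consecutive laws of $\bar V$ have means at most one standard deviation apart. The minimum of their densities thus has integral at least $1/2$. Integrate the inequality
$$|\bar F_l-\bar F_{l+1}|\le|F-\bar F_l|+|F-\bar F_{l+1}|$$
against that minimum, and then over $V^\perp$. We obtain $E|\bar F_l-\bar F_{l+1}|\le4e^{2\eta\|y\|}\Omega_z$. Summing over the steps proves (19).

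We now extend (19) to other covariances. Suppose that $V\sim N(z^\circ+y,\Lambda)$, where
$$\|y\|\le\sqrt d\,|h|,\qquad \tfrac12I-\zeta ee^\top\preceq\Lambda\preceq2|h|^2I,\qquad0\le\zeta\le a^2.$$
Write $V=z^\circ+Y+V^\circ$, where $V^\circ\sim N(0,\frac12I-\zeta ee^\top)$ and $Y$ is an independent normal vector with mean $y$. The density of $V^\circ$ is at most
$$(1-2\zeta|e|^2)^{-d/2}\le e^{2d\zeta(k+1)}$$
times the density of $\Gamma_0$.

Next, $(1+u)e^{2\eta u}\le d^2e^{3\eta u}$ for $u\ge0$. The vector $Y$ has dimension at most $d^2$ and covariance at most $2|h|^2I$. Normal concentration and $|h|\ge1$ therefore give
$$Ee^{3\eta\|Y\|}\le\exp\{3\eta|h|(\sqrt d+\sqrt2\,d)+9\eta^2|h|^2\}\le e^{18|h|^2/d}\le e^{\kappa|h|^2}.$$
Applying (19) conditionally on $Y$, we conclude that
$$E|g(V)|\le Cd^3\,\Omega_z\exp\{\kappa|h|^2+2d\zeta(k+1)\}. \tag{20}$$

*Step 5: the two terms in* (18). First take $y=0$ and $\Lambda=\widetilde\Sigma(s)$ in (20). By Lemma 2 we may use $\zeta\le4a^4|h|^2$. Since $m^2\ge8(k+1)$, we then have $2d\zeta(k+1)\le\kappa|h|^2$. So Lemma 3 applies with $M=Cd^3\Omega_z$. Averaging over the choices made in Step 4 gives
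$$E\Delta(w)\le Ckd^3\,\Omega_z\,e^{-c_1m/2}. \tag{21}$$

For the second term, condition on the labels and on a value of $W$ in $\mathcal E$. Then $V^+$ is normal with covariance $D-a^2ee^\top$ and mean $z^\circ+y$, where $y_i=h_iW$. In particular $\|y\|\le t|h|\le\sqrt d\,|h|$. The same holds for $V^-$, with $-W$ and the reflected labels.

Apply (20) with $\zeta=a^2$, and note that $2da^2(k+1)\le d/8$. With (11) and (12), this gives
$$E\bigl[|\Delta(w)|\mathbb 1_{\mathcal E}\bigr]\le Cd^3\,\Omega_z\,e^{-d/4+d/8+c_1m/2}\le Cd^3\,\Omega_z\,e^{-c_1m/2}. \tag{22}$$

Substitute (18), (21) and (22) into (17), and divide by $\Omega_z>0$. We obtain
$$1\le Ck\,d^{7/2}(8e^2/\epsilon)^k\exp\{-c_1C_2(k+\log d)/2\},$$
where $C$ does not depend on $C_2$. This is false when $C_2$ is large enough in terms of $\epsilon$. Hence $\Omega=0$, and $\ell$ is trivial. □
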